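# Sharp Subsample Sizes for the Subsampled Residual Bootstrap in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subsampled residual bootstrap (SRB) of Ganguly, Sengupta and Ghosh builds each replicate from $b$ resampled residuals instead of $n$. We determine how large $b$ must be when the number $p$ of predictors grows and the error is measured uniformly over convex sets. The results cover linear models and canonical generalized linear models (GLMs) whose largest leverage is $o(1/p)$. This allows $p=o(\sqrt n)$, a range that cannot be extended for GLMs. Plain concatenation of the subsample is inconsistent when the model has an intercept. With random signs, SRB is consistent if and only if $b\gg p^2$. Whitening lowers this threshold to $p^{3/2}$, up to logarithms, under six moments. Under $q\in[4,8]$ moments, the smallest subsample size attainable by any linear expansion of the subsample is $p^{q/(q-2)}$, again up to logarithms.

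## 1 Introduction

A regression with millions of observations may be cheap to fit once and too expensive to resample hundreds of times. The residual bootstrap (RB) of Freedman (1981), extended to GLMs by Moulton and Zeger (1991), spends $O(np)$ operations on each replicate. Ganguly, Sengupta and Ghosh (2023), henceforth GSG, reduced this cost to $O(bp)$. Their SRB draws $b$ residuals and expands them to length $n$ with the transpose of the concatenation matrix $J=(I_b\cdots I_b)$.

The aim is to estimate the law of a root function such as $\|\hat\beta-\beta\|_2$. The main results of GSG, their Theorems 2 and 4, show for fixed $p$ that the SRB estimator is asymptotically normal and that an associated pivot is asymptotically standard normal. In the linear model they assume that $X'J'JX/n$ has a positive definite limit, and they suggest $b\gg\sqrt n$ as a sufficient condition.

This leaves three problems. The limiting covariance need not be that of $\hat\beta$. With an intercept, one diagonal entry of $X'J'JX/n$ equals $n/b$, so the assumption fails for every $b=o(n)$. Finally, a theory for fixed $p$ cannot say how $b$ should grow with $p$.

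We resolve these problems for every design whose largest leverage is $o(1/p)$.

1. For arbitrary $J$, we give error rates in growing dimension and a necessary condition for consistency (Theorem 1).
2. After sorting the rows by leverage and attaching random signs, SRB is consistent if and only if $b\gg p^2$. Its whitened version needs only $b\gg p^{3/2}\log^3(ep)$ under six moments, and the exponent $3/2$ is exact (Theorem 2).
3. Under $q\in[4,8]$ moments, an explicit $J$ is consistent for $b\gg p^{q/(q-2)}$. No $J$ improves on this by more than logarithmic factors (Theorem 3).
4. For canonical GLMs, the guarantees hold with $q=8$, so $b\gg p^{4/3}$ suffices. At $p=\sqrt n$, RB and every SRB can fail (Theorem 4).

Sections 2 and 3 define the procedures, Section 4 states the theory, and Section 5 discusses its limits. The Appendix contains the proofs.

### 1.1 A brief review of related work

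The closest result in growing dimension is that of Choudhury and Das (2026). They prove that the full Pearson residual bootstrap is valid over convex sets for $p=o(n^{2/5})$ and over balls for $p=o(n^{1/2})$. Their design conditions differ from ours, and they allow noncanonical links. The case $J=I$ of Theorem 4 extends the range for convex sets to $p=o(n^{1/2})$ for canonical links. The role of $p^2/n$ in exponential families goes back to Portnoy (1988).

For sums of independent vectors, Bentkus (2003) and Fang and Koike (2024) gave normal approximation bounds over convex sets with a factor $p^{1/4}$. Ling (2026) and Zhilova (2026) obtained bounds without that factor, and we claim no novelty for approximating a linear statistic when $p=o(\sqrt n)$. A fourth-moment bound of this type needs $b\gg p^2$ summands, and it does not directly cover the nonlinear maximum likelihood estimator (MLE). We therefore prove the smoothed form that we need. Cancelling cumulants through the weights follows Klartag and Sodin (2012). Exponents of the form $q/(q-2)$ occur in the moment-matching bounds of Zhilova (2020) for balls.

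Signed concatenation is a form of CountSketch (Charikar et al., 2002). The second-moment calculation showing that $b\gg p^2$ preserves a Gram matrix is due to Meng and Mahoney (2013) and Nelson and Nguyen (2013). Our results concern the whole bootstrap law, and the necessity of $b\gg p^2$ holds for each design. Subsampled Hadamard matrices are also standard in sketching (see Ailon and Chazelle, 2009).

## 2 Subsampled Residual Bootstrap for Linear Models

### 2.1 The resampling scheme

Let $Y=X\beta+\epsilon$, where $X$ is $n\times p$ with rows $X_i'$, and let $\hat\beta$ be the least squares estimator. To use the same notation for GLMs later, put $B=\hat B=X$, $F=B'B$ and $\hat F=\hat B'\hat B$. The leverages $h_i$ and $\hat h_i$ are the diagonal entries of $BF^{-1}B'$ and $\hat B\hat F^{-1}\hat B'$. Write $h=\max_ih_i$, so that $h\ge p/n$.

Let $e_i=Y_i-X_i'\hat\beta$. Center the values $e_i/(1-\hat h_i)^{1/2}$ to obtain $\hat r_i$, and put $\hat\sigma^2=n^{-1}\sum_i\hat r_i^2$. The vector $\epsilon^*$ consists of $b$ draws with replacement from the $\hat r_i$.

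Let $J$ be any $b\times n$ matrix. It may depend on the data and on auxiliary randomness, but it is held fixed across replicates. With $G=\hat B'J'J\hat B$, define

$$
\hat\beta^*=\hat\beta+\hat F^{-1}\hat B'J'\epsilon^*,\qquad
\Pi^*=G^{-1/2}\hat F(\hat\beta^*-\hat\beta)/\hat\sigma,\qquad
\hat\beta^\dagger=\hat\beta+\hat\sigma\hat F^{-1/2}\Pi^* .
$$

The first two quantities are the SRB estimator and the pivot of GSG. We call the third the *whitened* estimator. Each costs $O(bp)$ per replicate once a $p\times b$ matrix has been stored. RB is the case $J=I_n$.

### 2.2 Three choices of $J$

**Concatenation.** This is the choice of GSG: $n=mb$ and $J=(I_b\cdots I_b)$.

**Signed concatenation.** Let $b\le n$. Order the observations by decreasing $\hat h_i$, breaking ties by index. Draw independent uniform signs $s_1,\dots,s_n$ once. Set $J_{ji}=s_i$ if $i\equiv j \pmod b$, and $J_{ji}=0$ otherwise.

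**Hadamard expansion.** Let $b\ge8p$, and let $b_1$ be the largest power of two not exceeding $b/4$. Put $L=\lfloor b/(2p)\rfloor$ and $\tau=L^{-9/10}$. Let $A_1$ consist of $p$ distinct, uniformly chosen rows of the orthogonal Walsh–Hadamard matrix of order $b_1$. Define the $p\times b$ matrix

$$
A=\Big(\sqrt{\tfrac{1-\tau}2}\,A_1,\ -\sqrt{\tfrac{1-\tau}2}\,A_1,\ \underbrace{\sqrt{\tfrac\tau L}\,I_p,\dots,\sqrt{\tfrac\tau L}\,I_p}_{L\text{ copies}},\ 0\Big),
$$

and take $J=A'\hat F^{-1/2}\hat B'$. Then $AA'=I$ and $\hat\beta^*=\hat\beta+\hat F^{-1/2}A\epsilon^*$, so $J$ need not be formed.

## 3 Subsampled Residual Bootstrap for Generalized Linear Models

Let the $Y_i$ be independent, with densities $\exp\{y\eta_i-\psi(\eta_i)\}$ relative to a fixed nondegenerate measure, where $\eta_i=X_i'\beta$. Put $v_i=\psi''(\eta_i)$. Let $\hat\beta$ be the MLE and $\hat v_i=\psi''(X_i'\hat\beta)$. We apply the definitions of Section 2 with

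$$
B=\operatorname{diag}(v_i^{1/2})X,\qquad \hat B=\operatorname{diag}(\hat v_i^{1/2})X,\qquad e_i=\frac{Y_i-\psi'(X_i'\hat\beta)}{\hat v_i^{1/2}},\qquad\sigma=1 .
$$

## 4 Asymptotic Theory for Subsampled Residual Bootstrap

The quantities $p,b,X,\beta$ and the error laws may depend on $n$. We write $x_n\gg y_n$ if $x_n/y_n\to\infty$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The vector $Z\sim N(0,I_p)$ is independent of everything else. Define

$$
\rho(U,V)=\sup_{K\text{ convex, Borel}}|P(U\in K)-P(V\in K)|.
$$

A star on $P$ or $E$ denotes conditioning on the data and $J$. In $\rho^*$, the first argument is given this conditional law. The errors of the two estimators, relative to the sampling law of $\hat\beta-\beta$, are

$$
\Delta=\rho^*(\hat\beta^*-\hat\beta,\ \hat\beta-\beta),\qquad \Delta^\dagger=\rho^*(\hat\beta^\dagger-\hat\beta,\ \hat\beta-\beta).
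$$

They bound the Kolmogorov error for all convex root functions simultaneously. A scheme is *consistent* if its error tends to zero in probability.

Let $S=\hat F^{-1/2}G\hat F^{-1/2}$, and let $\ell$ be the largest leverage of $J\hat B$. Undefined distances are set to one, as is $\ell$ when $G$ is singular. A nonexistent MLE is given an arbitrary value. Our rates use the increasing functions

$$
\omega(x)=p^{1/4}x^{1/2}(3+|\log x|)^{3/2},\qquad \Omega(x)=\sqrt{px}+\omega(x).
$$

Note that $\Omega(x)\to0$ if and only if $px\to0$.

### 4.1 Linear Models

**Assumption 1.** The design is nonrandom and has rank $p$, and $ph\to0$.

**Assumption 2.** The errors are independent, with mean zero and common variance $\sigma^2>0$. For fixed $q\in[4,8]$ and $M<\infty$, they satisfy $E|\epsilon_i/\sigma|^q\le M$.

When $h=O(p/n)$, Assumption 1 says that $p=o(\sqrt n)$. Neither assumption involves $J$.

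**Theorem 1.** *Under Assumptions 1 and 2, the following hold for any $J$.*

1. $\rho(F^{1/2}(\hat\beta-\beta)/\sigma,Z)\le C\,\Omega(h)$.
2. $\rho^*(\Pi^*,Z)=O_P(\Omega(\ell))$ *and* $\Delta^\dagger=O_P(\Omega(h)+\Omega(\ell))$.
3. $\Delta=O_P(\Omega(h)+\Omega(\ell)+\|S-I\|_F)$. *Conversely, $\Delta\to_P0$ implies $\|S-I\|_F\to_P0$.*
4. *For concatenation with $m\ge2$ in a model with an intercept, $\Delta\not\to_P0$.*

Part 2 extends the pivot limit of GSG to growing $p$ and gives a rate. Its hypothesis still involves $J$ through $\ell$. Random signs remove that dependence.

**Theorem 2.** *Under Assumptions 1 and 2, use signed concatenation and put $\lambda=p/b+h$.*

1. *$\Delta=O_P(\Omega(\lambda))$. Moreover, $\Delta\to_P0$ if and only if $b\gg p^2$.*
2. *If $q>4$, $p^2\ll b\ll p/h$ and $p\gg\log^6b$, then the exact order of $\Delta$ is $p/\sqrt b$:*
$$\Delta=O_P(p/\sqrt b),\qquad P\{\Delta\ge p/(300\sqrt b)\}\to1 .$$
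3. *The pivot satisfies*
$$\rho^*(\Pi^*,Z)=O_P\big(\omega(\lambda)+(p\lambda^{q/2-1})^{1/2}\big).$$
*Consequently, $\Delta^\dagger\to_P0$ if $b\gg\max\{p^{q/(q-2)},\,p^{3/2}\log^3(ep)\}$.*
4. *Suppose that $p$ divides $b$, $n/b$ is an odd integer, the errors are uniform signs, and $X_i$ is the $k$th coordinate vector when $i\equiv k\pmod p$. Then $\Delta^\dagger\to_P0$ requires $b\gg p^{3/2}$.*

For fixed $p$, it is therefore enough that $b\to\infty$, however slowly. The next theorem optimizes over $J$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

1. *If $b\gg p^{q/(q-2)}$, then Hadamard expansion satisfies $\Delta\to_P0$.*
2. *There is a fixed error law satisfying Assumption 2 with the following property. If $p\to\infty$ and $b\le(p/\log^2p)^{q/(q-2)}$, then $\Delta\not\to_P0$ and $\Delta^\dagger\not\to_P0$ for every design and every $J$.*

Thus whitened signed concatenation is optimal up to logarithms when $q\le6$. When $q>6$, Hadamard expansion has a strictly smaller exponent.

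### 4.2 Generalized Linear Models

**Assumption 3.** The model of Section 3 holds, and all $\eta_i$ lie in a fixed compact subset of the interior of the natural parameter space.

**Theorem 4.**

1. *Under Assumptions 1 and 3, Theorem 1, parts 1–3 of Theorem 2, and part 1 of Theorem 3 hold with $q=8$. Part 4 of Theorem 2 holds for logistic regression with $\beta=0$.*
2. *There is a Poisson regression satisfying Assumption 3, with $n=p^2$ and $ph=1$, in which $\Delta\not\to_P0$ and $\Delta^\dagger\not\to_P0$ for every $b$ and $J$.*

Assumption 1 implies $p^2=o(n)$. Hence signed SRB can be consistent with $b=o(n)$ throughout the range in which we guarantee consistency of RB.

## 5 Discussion

Once the subsample is expanded suitably, its required size is governed by $p$ rather than $n$. Signs and whitening leave the $O(bp)$ cost of a replicate unchanged.

The results have several limits. For fixed $p$, GSG need only two moments and state almost sure limits, whereas we use at least four moments and work in probability. Our theory is first order, so it shows no advantage over a direct Gaussian approximation. Noncanonical links are not treated. Finally, the lower bound in Theorem 3 uses polynomial tails. We do not know whether the exponent $4/3$ can be lowered for light-tailed responses.

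## Appendix A

Constants $C,c>0$ depend only on $q$ and $M$, or on the family and compact set in Assumption 3. The law of $Z$ is $\gamma$, and $d_{TV}$ is the largest difference of probabilities over Borel sets. We use four published inequalities.

- **(I1)** (Ball, 1993; see Bentkus, 2003.) For convex $K$, the points within distance $s$ of $\partial K$ have $\gamma$-measure at most $Cp^{1/4}s$.
- **(I2)** (Tropp, 2012.) If independent $p\times p$ matrices satisfy $0\preceq M_i\preceq xI$ and $\sum EM_i\succeq\mu I$, then $\sum M_i\succeq\mu I/2$ except with probability at most $pe^{-\mu/(8x)}$.
- **(I3)** (Pinelis, 1994.) For independent uniform signs, $P(|\sum s_ia_i|^2>x)\le2\exp\{-x/(2\sum|a_i|^2)\}$.
- **(I4)** (Lévy; Ledoux and Talagrand, 1991, Proposition 2.3.) For independent symmetric vectors and any norm, $P(\max_j\|V_j\|>x)\le2P(\|\sum V_j\|>x)$.

### A.1 Preliminary results

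**Result 1.** *For any random vector $U$ and $0<t\le1/2$,*

$$
\rho(U,Z)\le2d_{TV}(U+\sqrt tZ,Z)+C\{p^{1/4}t^{1/2}+p^{1/2}t\log(1/t)\}.
$$

**Proof.** Let $D$ be the total variation distance in the statement, and write $Y_x=x+\sqrt tZ$.

*Lower bound on $P(U\in K)$.* Put $s^2=2t\log2$. Let $K_-$ be the set of centers of closed balls of radius $s$ contained in $K$. For $x\notin K$, choose a unit vector $v$ with $v'(y-x)\ge0$ on $K$. If $y\in K_-$, then $y-sv\in K$ and $|y-x|^2\ge|y-sv-x|^2+s^2$. Hence $P(Y_x\in K_-)\le P(Y_x\in K)/2$.

It follows that $g=2\cdot1_{K_-}-1_K$ satisfies $Eg(Y_x)\le1_K(x)$ for every $x$. By (I1),

$$P(U\in K)\ge\gamma(K)-Cp^{1/4}t^{1/2}-2D.$$

*Upper bound.* By inner regularity we may take $K$ compact. Approximating from outside, we may then take it to be a full-dimensional polytope. Let $r(y)$ be $y$ minus its projection on $K$, and put $d=|r|$.

We use the decomposition behind the Gaussian Steiner formula (see McCoy and Tropp, 2014). Up to null sets, $K^c$ is partitioned into cells, each the orthogonal sum of a face and its normal cone. Let $k(y)\ge1$ be the dimension of that cone, and set $k=0$ on $K$. Then $\operatorname{div}r=k$ almost everywhere.

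In a cell, write $y=z+s\nu$, with $z$ in the face and $\nu$ a unit normal. For $x\in K$, the conditional density of $s=d(Y_x)$ given the cell, $z$ and $\nu$ is proportional to

$$s^{k-1}e^{-s^2/(2t)}e^{-s\nu'(z-x)/t}.$$

Since $\nu'(z-x)\ge0$, this law is stochastically smaller than that of $\sqrt t\chi_k$. Put $\mathcal L=\{0<d^2\le2tk\}$. Markov's inequality gives $P(Y_x\notin K)\le2P(Y_x\in\mathcal L)$. So $g=1_K+2\cdot1_{\mathcal L}$ satisfies $Eg(Y_x)\ge1_K(x)$, and

$$P(U\in K)\le\gamma(K)+2\gamma(\mathcal L)+2D.$$

On $\mathcal L$ we have $d^2+t\le3tk$. Let $u=\frac12\log(1+d^2/t)$, whose gradient $r/(d^2+t)$ is Lipschitz. Integrating its Laplacian by parts gives

$$
\frac{\gamma(\mathcal L)}{3t}\le\int\frac{k}{d^2+t}\,d\gamma=\int\frac{2d^2}{(d^2+t)^2}\,d\gamma+E\{(|Z|^2-p)u(Z)\}.
$$

By (I1), the first term on the right is at most

$$\int_0^\infty\frac{4s}{(s^2+t)^2}\,\gamma(0<d\le s)\,ds\le Cp^{1/4}t^{-1/2}.$$

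Splitting at $d=1$ writes $u$ as a function with values in $[0,\log(1/t)]$ plus a 1-Lipschitz function. The Gaussian Poincaré inequality gives $\operatorname{sd}u(Z)\le C\log(1/t)$. By Cauchy–Schwarz, the second term is at most $C\sqrt p\log(1/t)$. ∎

A *test function* is a smooth $f$ with $|f|\le1$ and bounded derivatives. We call $\xi$ a *score* for $V$ if $E\nabla f(V)=E\{f(V)\xi\}$ for every test function.

**Result 2.** *Let $V=\sum s_ic_i+\sqrt tZ$, with independent uniform signs $s_i$ and $\Sigma=\sum c_ic_i'\succeq\mu I$, where $\mu>0$. Suppose that an integer $N\ge1$ satisfies $6N\max|c_i|^2\le t$ and $\sum|c_i|^2\le e^{4N}t$. Then $V$ has a score with $E\xi\xi'\preceq C\mu^{-1}I$.*

**Proof.** Fix $i$ with $c_i\ne0$. Put $\alpha=|c_i|/\sqrt t$, $Z_i=c_i'Z/|c_i|$ and $\varphi(u)=Ef(V+(u-s_i)c_i)$. The Euler–Maclaurin formula on $[-1,1]$ gives

$$
\frac{\varphi'(1)+\varphi'(-1)}2=\sum_{k=0}^N\beta_k\frac{\varphi^{(2k)}(1)-\varphi^{(2k)}(-1)}2+\int_{-1}^1w(u)\varphi^{(2N+1)}(u)\,du,
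$$

where $|\beta_k|\le4\pi^{-2k}$ and $|w|\le2\pi^{-2N}$. The left side is $E\,c_i'\nabla f(V)$.

Let $H_k$ be the Hermite polynomials. By Gaussian integration by parts, the sum equals $E\{f(V)s_im_i\}$, where $m_i=\sum_{k\le N}\beta_k\alpha^{2k}H_{2k}(Z_i)$. Since $\sqrt{(2k)!}\le(2k)^k$, we have $\|m_i\|_{L^2}\le5$.

For the remainder, put $y=(u-s_i)\alpha$, so that $|y|\le2$. A Gaussian shift gives $\varphi(u)=E\{f(V)e^{yZ_i-y^2/2}\}$. Therefore

$$
\varphi^{(k)}(u)=\alpha^kE\Big\{f(V)\sum_{j\ge0}\frac{y^j}{j!}H_{k+j}(Z_i)\Big\}.
$$

Given $s_i$, the series has second moment $\sum_jy^{2j}(k+j)!/(j!)^2\le2^kk!\,e^8$. So the remainder is $E\{f(V)R_i\}$, where $R_i$ does not depend on $f$ and

$$\|R_i\|_{L^2}\le C\pi^{-2N}\alpha(6N\alpha^2)^N\le Ce^{-2N}|c_i|/\sqrt t.$$

Thus $\xi=\Sigma^{-1}\sum c_i(s_im_i+R_i)$ is a score. For a unit vector $v$ we have $\sum(v'\Sigma^{-1}c_i)^2\le1/\mu$. The variables $s_im_i$ are orthogonal, and $\sum\|R_i\|_{L^2}^2\le C$. Hence $\|v'\xi\|_{L^2}\le C\mu^{-1/2}$. ∎

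Now let $\zeta_i$ be independent, with mean zero, variance one and $E|\zeta_i|^q\le M$. Enlarge $M$ so that a standard normal variable also qualifies. For fixed vectors $a_i$, put $W=\sum a_i\zeta_i$ and

$$
\Gamma_3=\sum E\zeta_i^3\,a_i^{\otimes3},\qquad\Gamma_4=\sum(E\zeta_i^4-3)\,a_i^{\otimes4},\qquad
\delta=\|\Gamma_3\|_F+\|\Gamma_4\|_F+\Big(\sum|a_i|^q\Big)^{1/2}.
$$

If $\sum a_ia_i'\preceq I$, then for real $w_i$ and $k\ge1$,

$$
\Big\|\sum w_ia_i^{\otimes k}\Big\|_F^2\le\sum w_i^2|a_i|^{2k-2}.\tag{1}
$$

The case $k=1$ is immediate. For $k\ge2$, bound $|w_iw_j(a_i'a_j)^k|$ by $\frac12(w_i^2|a_i|^{2k-4}+w_j^2|a_j|^{2k-4})(a_i'a_j)^2$ and use $\sum_j(a_i'a_j)^2\le|a_i|^2$.

**Result 3.** *Let $t(h)=C_0h\log(1/h)$, with $C_0=C_0(M)$ sufficiently large. Assume one of the following:*

*(a) $\sum a_ia_i'=I$, $\max|a_i|^2\le h\le1/3$, $p\le h^{-4}$ and $t\ge t(h)$;*

*(b) $\sum a_ia_i'\preceq I$ and $t\ge1/2$.*

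*Then, for every test function $f$ and every tensor $\Gamma$ of order $1\le k\le8$,*

$$
|E\langle\Gamma,\nabla^kf(W+\sqrt tZ)\rangle|\le C\|\Gamma\|_F.\tag{2}
$$

*This remains true if one summand of $W$ is deleted. Moreover,*

$$
d_{TV}\big(W+\sqrt tZ,\ N(0,\textstyle\sum a_ia_i'+tI)\big)\le C\delta.\tag{3}
$$

**Proof.** Suppose that independent vectors $V_1,\dots,V_k$ have scores with $E\xi_l\xi_l'\preceq\kappa I$. Integrating by parts once in each $V_l$ gives

$$
\Big|E\Big\langle\Gamma,\nabla^kf\Big(x+\sum V_l\Big)\Big\rangle\Big|\le\|\langle\Gamma,\xi_1\otimes\cdots\otimes\xi_k\rangle\|_{L^2}\le\kappa^{k/2}\|\Gamma\|_F.\tag{4}
$$

Splitting $\sqrt tZ$ into $k$ independent parts of equal variance always allows $\kappa=8/t$. This proves (2) under (b).

Under (a), deleting a summand leaves $\sum a_ia_i'\succeq I/2$. Let $\tilde\zeta_i$ be independent copies, and put $w_i=(\zeta_i-\tilde\zeta_i)/2$. Then $\zeta_i$ has the law of $(\zeta_i+\tilde\zeta_i)/2+s_iw_i$, with independent uniform signs $s_i$. Since $Ew_i^2=1/2$ and $Ew_i^4\le M$, we have $E\{w_i^21(w_i^2\le4M)\}\ge1/4$.

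Put $c_i=a_iw_i1(w_i^2\le4M)$, and assign each index independently and uniformly to one of $k$ groups. By (I2), every group has $\sum c_ic_i'\succeq I/128$, except with probability at most $8pe^{-c/h}$.

Condition on everything except $Z$ and the signs of the nonzero $c_i$. Give each group one part of the Gaussian noise. On the good event, Result 2 applies with $N=\lceil2\log(1/h)\rceil$, so (4) holds with $\kappa=C$. On the bad event, use $\kappa=8/h$. Since $h^{-8}e^{-c/h}$ is bounded, (2) follows.

For (3), we use Lindeberg interpolation. Independently for each $i$, let $\zeta_i(s)$ equal $\zeta_i$ with probability $s$, and an independent standard normal $g_i$ otherwise. Put $W_s=\sum a_i\zeta_i(s)+\sqrt tZ$ and $\varphi_i(u)=Ef(W_s+(u-\zeta_i(s))a_i)$. Then

$$
\frac d{ds}Ef(W_s)=\sum_i\{E\varphi_i(\zeta_i)-E\varphi_i(g_i)\}.
$$

Applying (2) to translates of $f$ gives $\sup|\varphi_i^{(k)}|\le C|a_i|^k$ for $k\le8$. Let $r=\lceil q\rceil-1$. The bounds of orders $r$ and $r+1$ give, for $0\le k\le r$,

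$$
\varphi_i^{(k)}(u)=\sum_{l=k}^r\varphi_i^{(l)}(0)\frac{u^{l-k}}{(l-k)!}+O(|a_i|^q|u|^{q-k}).\tag{5}
$$

Put $D_{ik}=E\varphi_i^{(k)}(\zeta_i(s))=\langle a_i^{\otimes k},E\nabla^kf(W_s)\rangle$. Take expectations in (5) and solve the resulting triangular system. Because $E\zeta_i(s)=0$, the value $\varphi_i^{(k)}(0)$ equals $D_{ik}$, plus a combination of $D_{i,k+2},\dots,D_{ir}$ with bounded coefficients, plus $O(|a_i|^q)$.

Substitute this into (5) with $k=0$. The first two moments of $\zeta_i$ and $g_i$ agree, so

$$
E\varphi_i(\zeta_i)-E\varphi_i(g_i)=\frac{E\zeta_i^3}6D_{i3}+\frac{E\zeta_i^4-3}{24}D_{i4}+\sum_{k=5}^rw_{ik}D_{ik}+O(|a_i|^q),
$$

with $|w_{ik}|\le C$. Sum over $i$ and use (1) and (2). The derivative is at most

$$C\Big\{\|\Gamma_3\|_F+\|\Gamma_4\|_F+\Big(\sum|a_i|^8\Big)^{1/2}+\sum|a_i|^q\Big\}$$

in absolute value. This is at most $C\delta$ when $\delta\le1$, which is the only case needed. Integrate over $s$ and take the supremum over $f$. ∎

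**Result 4.** *If $\sum a_ia_i'=I$ and $\max|a_i|^2\le h\le1$, then $\delta\le C\sqrt{ph}$ and*

$$\rho(W,Z)\le C\{\delta+p^{1/4}h^{1/2}\log(e/h)\}.$$

**Proof.** The first claim follows from (1). For the second, we may assume that $p^{1/4}h^{1/2}\log(e/h)$ is below a small constant. Then (a) holds with $t=t(h)\le1/2$. Combine (3), Result 1 and the bound $d_{TV}(\sqrt{1+t}Z,Z)\le2t\sqrt p$ from Result 5(b) below. ∎

**Result 5.** *Let $S$ be positive semidefinite.*

*(a) If real random variables $V_1,V_2$ have finite variances and Kolmogorov distance $\kappa$, then*

$$
\kappa\ge\frac1{64}\min\Big\{1,\frac{(EV_1-EV_2)^2}{(\operatorname{sd}V_1+\operatorname{sd}V_2)^2}\Big\}.
$$

*(b) $d_{TV}(S^{1/2}Z,Z)\le2\|S-I\|_F$. If $\|S-I\|_F\le1/2$, then also $\rho(S^{1/2}Z,Z)\ge\|S-I\|_F/150$.*

*(c) If $\sum a_ia_i'=S$, then $\rho(W,Z)\ge c\min(1,\|S-I\|_F^2)$.*

**Proof.** (a) Let $D$ be the absolute difference of the means, and $s$ the sum of the standard deviations. Center both variables at $EV_2$. Chebyshev's inequality gives

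$$D\le\int_{\mathbb R}\min\{\kappa,(s+D)^2/u^2\}\,du=4\sqrt\kappa\,(s+D).$$

If $\kappa\le1/64$, then $D\le8\sqrt\kappa\,s$.

(b) Put $x=\|S-I\|_F$, and assume $0<x\le1/2$. The chi-square divergence of $N(0,S)$ from $\gamma$ is $\det\{I-(S-I)^2\}^{-1/2}-1\le x^2$. This proves the first claim, which is trivial for other $x$.

Let $P\succeq0$ be whichever of the positive and negative parts of $S-I$ has the larger Frobenius norm. The convex function $Q(y)=(y'Py-\operatorname{tr}P)/\|P\|_F$ satisfies

$$EQ(Z)=0,\qquad EQ(Z)^4\le60,\qquad|EQ(S^{1/2}Z)|\ge x/\sqrt2.$$

Clip $Q$ at $\pm16$. The discarded part has $L^2(\gamma)$ norm at most $\sqrt{60}/16$. Applying the chi-square bound to that part gives $x/\sqrt2\le32\rho(S^{1/2}Z,Z)+\sqrt{60}\,x/16$, which proves the second claim.

(c) Use the same $Q$, now for any $x>0$. We have $|EQ(W)|\ge x/\sqrt2$. The variance formula for quadratic forms gives $\operatorname{sd}Q(W)\le C\|S\|\le C(1+x)$. Apply (a) to $Q(W)$ and $Q(Z)$. ∎

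### A.2 Proof of Theorem 1

Let $a_i$ be the columns of $F^{-1/2}B'$, and put $\zeta_i=\epsilon_i/\sigma$ and $W=\sum a_i\zeta_i$. Then $\sum a_ia_i'=I$ and $|a_i|^2=h_i$. We first establish three facts.

- **(F1)** Part 1 of the theorem holds.
- **(F2)** $\|F^{-1/2}\hat FF^{-1/2}-I\|_F=O_P(\sqrt{ph})$ and $P(\max\hat h_i\le3h)\to1$.
- **(F3)** $\hat\sigma/\sigma=1+O_P(\sqrt h)$ and $\max_i|\hat r_i/\sigma-\zeta_i|/(1+|\zeta_i|)\to_P0$.

Since $F^{1/2}(\hat\beta-\beta)/\sigma=W$, Result 4 gives (F1). Fact (F2) is trivial in this model. With $u_i=a_i'W$ we have $Eu_i^4\le Ch_i^2$, so

$$
|e_i/\sigma-\zeta_i|\le C|u_i|(1+|\zeta_i|),\qquad\sum u_i^4=O_P(ph).\tag{6}
$$

Hence $\max|u_i|\to_P0$. By Cauchy–Schwarz,

$$n^{-1}\sum(e_i/\sigma-\zeta_i)^2=O_P(\sqrt{ph/n})=O_P(h).$$

The leverage correction is a factor $1+O(h)$. The sample means of $\zeta_i$ and $\zeta_i^2-1$ are $O_P(n^{-1/2})=O_P(\sqrt h)$. This proves (F3).

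Put $\zeta_j^*=\epsilon_j^*/\hat\sigma$. By (F3), $E^*|\zeta_1^*|^q=O_P(1)$. We may therefore apply Results 3–5 conditionally, on events of arbitrarily high probability on which this moment is bounded.

Let $c_j$ be the columns of $\hat F^{-1/2}\hat B'J'$, so that $S=\sum c_jc_j'$. Put

$$U^*=\sum c_j\zeta_j^*=\hat F^{1/2}(\hat\beta^*-\hat\beta)/\hat\sigma,\qquad\tilde c_j=S^{-1/2}c_j.$$

The numbers $\ell_j=|\tilde c_j|^2$ are the leverages of $J\hat B$. The pivot $\Pi^*$ is the image of $\sum\tilde c_j\zeta_j^*$ under the orthogonal matrix $G^{-1/2}\hat F^{1/2}S^{1/2}$.

By (F1)–(F3) and Result 5(b), the law $N(0,\hat\sigma^2\hat F^{-1})$ is within $O_P(\Omega(h))$ of the law of $\hat\beta-\beta$ in the distance $\rho$. This distance is invariant under invertible linear maps. Consequently, with $S$ held fixed in the last identity,

$$
\begin{gathered}
\Delta=\rho^*(U^*,Z)+O_P(\Omega(h)),\qquad\Delta^\dagger=\rho^*(\Pi^*,Z)+O_P(\Omega(h)),\\
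\rho^*(U^*,S^{1/2}Z)=\rho^*(\Pi^*,Z)\quad\text{if $S$ is invertible}.
\end{gathered}\tag{7}
$$

Result 4, applied to the $\tilde c_j$, proves part 2. Part 3 follows from (7) and Result 5(b,c).

For part 4, the column space of $\hat B$ contains a unit vector $u$ with all entries at least $c/\sqrt n$. Therefore $\|S\|\ge|Ju|^2\ge1+c^2(m-1)$, and part 3 applies. ∎

### A.3 Proof of Theorem 2

Work on the event $\max\hat h_i\le3h$, and replace $\lambda$ by $p/b+3h$, which changes only constants. Unstarred expectations in this proof are over the signs.

Let $\hat a_i$ be the columns of $\hat F^{-1/2}\hat B'$, and let $I_j=\{i:i\equiv j\pmod b\}$. The vectors $c_j=\sum_{i\in I_j}s_i\hat a_i$ are independent and symmetric. Put $\lambda_j=\sum_{i\in I_j}\hat h_i$, so that $\sum\lambda_j=p$.

Because of the sorting, each term of $\lambda_j$ after the first is at most the average of the preceding run of $b$ leverages. Hence $\lambda_j\le\lambda$. By (I3),

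$$
E|c_j|^k\le C\lambda_j^{k/2},\qquad\sum_jE|c_j|^k\le Cp\lambda^{k/2-1}\qquad(2\le k\le8).\tag{8}
$$

**Part 3.** Distances are bounded by one, so a subsequence argument lets us assume $\omega(\lambda)\to0$. Then $\lambda\to0$ and eventually $p\le\lambda^{-2}$. Put $x=16\lambda\log(1/\lambda)$. By (I3), (8) and Cauchy–Schwarz,

$$\sum_jE\{|c_j|^21(|c_j|^2>x)\}\le Cp\lambda^4\le C\lambda^2.$$

So $\max|c_j|^2\le x$ with probability tending to one. Also, the expectations of the matrices $c_jc_j'1(|c_j|^2\le x)$ sum to at least $I/2$. By (I2), with probability tending to one, $S\succeq I/4$ and therefore $\ell\le4x$.

Symmetry gives $Ec_j^{\otimes3}=0$, so $E\|\sum c_j^{\otimes3}\|_F^2=\sum E|c_j|^6\le Cp\lambda^2$. Passing from $c_j$ to $\tilde c_j$ multiplies this tensor norm by at most 8. Together with (1) and (8), this shows that $\sum\tilde c_j\zeta_j^*$ has

$$\delta=O_P\big(\sqrt p\,\lambda+(p\lambda^{q/2-1})^{1/2}\big).$$

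Since $\sqrt p\,\lambda\le\omega(\lambda)^2$, Result 4 with $h=4x$ gives the stated rate. The condition on $b$ and Assumption 1 make this rate tend to zero, and (7) gives $\Delta^\dagger\to_P0$.

**Parts 1 and 2.** Write $S-I=\sum D_j$, where $D_j=\sum_{i\ne k\in I_j}s_is_k\hat a_i\hat a_k'$. These matrices are independent and centered, and

$$E\|D_j\|_F^2=\sum_{i\ne k\in I_j}\{\hat h_i\hat h_k+(\hat a_i'\hat a_k)^2\}.$$

Since $\sum\lambda_j^2\ge p^2/b$, we obtain

$$
p^2/b-3ph\le E\|S-I\|_F^2\le2p\lambda.\tag{9}
$$

For a fixed symmetric matrix $P$,

$$\sum_jE\langle P,D_j\rangle^2=2\sum_j\sum_{i\ne k\in I_j}(\hat a_i'P\hat a_k)^2\le2\lambda\|P\|_F^2.$$

The variables $\|D_j\|_F^2$ and $\langle D_j,D_k\rangle$, $j<k$, are pairwise uncorrelated. Using $\|D_j\|_F\le|c_j|^2+\lambda_j$ and (8), we find

$$
\operatorname{Var}\|S-I\|_F^2\le\sum_jE\|D_j\|_F^4+4\lambda\sum_kE\|D_k\|_F^2\le Cp\lambda^2(1+\lambda).\tag{10}
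$$

The bound $\Delta=O_P(\Omega(\lambda))$ follows from part 3, (7), (9) and Result 5(b). It tends to zero if $b\gg p^2$.

Conversely, suppose that $p^2/b$ is bounded away from zero along a subsequence. Then eventually $3h\le p/(2b)$, and $\lambda\le2p/b\le2p$. By (9) and (10), $\|S-I\|_F^2$ has mean at least $p^2/(2b)$ and second moment at most $C(p^2/b)^2$. The Paley–Zygmund inequality shows that it does not tend to zero in probability. Part 3 of Theorem 1 now gives $\Delta\not\to_P0$.

Under the conditions of part 2, we have $p\to\infty$ and $\lambda\sim p/b$. By (9), (10) and Chebyshev's inequality, $p/\sqrt{2b}\le\|S-I\|_F\le1/2$ with probability tending to one. Both $\Omega(h)$ and the rate in part 3 are $o(p/\sqrt b)$. The two claims follow from (7), (9) and Result 5(b).

**Part 4.** All leverages are equal, so the rows keep their order. Each $c_j$ is a nonzero multiple of a coordinate vector, because $n/b$ is odd. Hence the coordinates of $\Pi^*$ are conditionally independent. Each has the form $\sum_jw_j\zeta_j^*$, with $b/p$ terms and $\sum w_j^2=1$.

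By (F3), with probability tending to one, $|\zeta_j^*|\le2$ and $E^*\zeta_j^{*4}\le2$. On this event,

$$E^*\Pi_k^{*4}=3+(E^*\zeta_1^{*4}-3)\sum w_j^4\le3-p/b.$$

Take the convex function $Q(y)=\sum y_k^4$. The means of $Q(\Pi^*)$ and $Q(Z)$ differ by at least $p^2/b$, and both standard deviations are at most $C\sqrt p$. Result 5(a) gives $\rho^*(\Pi^*,Z)\ge c\min(1,p^3/b^2)$. Apply (7). ∎

### A.4 Proof of Theorem 3

**Part 1.** The hypothesis gives $L\to\infty$, $pL^{1-q/2}\to0$ and $p=o(L^3)$. Write $U^*=\sqrt{1-\tau}\,W_1+\sqrt\tau\,W_2$, where $W_1$ uses the Hadamard columns and $W_2$ uses the identity columns. We work conditionally, with $E^*|\zeta_1^*|^q$ bounded.

*Step 1: the Hadamard columns.* The coefficient vectors of $W_1$ have squared norm $h_1=p/(2b_1)\asymp1/L$. They occur in opposite pairs, so $\Gamma_3=0$.

Index the rows of the Hadamard matrix by binary vectors. By orthogonality of characters, $\sum_{j,k}(A_1'A_1)_{jk}^4$ is $b_1^{-2}$ times the number of ordered quadruples of selected indices that sum to zero modulo 2. At most $3p^2$ such quadruples have a repeated index. Four distinct random indices sum to zero with probability $1/(b_1-3)$. Therefore

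$$\|\Gamma_4\|_F^2=O_P(p^2/b^2+p^4/b^3)=o_P(1).$$

The last term of $\delta$ is $O((pL^{1-q/2})^{1/2})=o(1)$. With an independent standard normal vector $Z'$, (3) gives

$$
\sup_{t\ge t(h_1)}d_{TV}(W_1+\sqrt tZ,\ Z'+\sqrt tZ)\to_P0,\qquad t(h_1)=L^{-1+o(1)}.\tag{11}
$$

This much noise may be too large for Result 1. We show that $W_2$ supplies it, using a splitting argument of the kind in Bally and Caramellino (2016).

*Step 2: extracting Gaussian noise.* Put $k=\lceil\log^2L\rceil$ and $N=\lfloor L/k\rfloor$. Consider the scalar variable

$$V=N^{-1/2}\sum_{j\le N}\zeta_j^*+\sqrt{t(1/N)}\,g,\qquad g\sim N(0,1).$$

By (2) in dimension one, the second derivative of its density has $L^1$ norm at most $C$. So the density is $C$-Lipschitz. By (3), it converges to the standard normal density in $L^1$, and hence uniformly. It is therefore eventually at least $1/5$ on $[-1,1]$.

Let $s=(8\log L)^{-1/2}$, and let $\nu$ be $N(0,s^2)$ conditioned on $[-1,1]$. This law has density at most $1/s$, and it is within $2L^{-4}$ of $N(0,s^2)$ in total variation. Thus the law of $V$ is a mixture that gives weight $s/5$ to $\nu$. Among $k$ independent copies of $V$, at least one comes from $\nu$, except with probability at most $e^{-sk/5}=o(L^{-4})$.

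Put $w^2=\tau N/L$ and $t_2=w^2k\,t(1/N)=L^{-19/10+o(1)}$. The vector $V_2=\sqrt\tau\,W_2+\sqrt{t_2}\,Z$ has independent coordinates. Each is $w$ times a sum of $k$ copies of $V$, plus an independent remainder. Hence $V_2$ is within $O(pL^{-4})=o(1)$ in total variation of a vector $V_0+wsZ$, with $V_0$ independent of $Z$.

Eventually $w^2s^2=L^{-9/10+o(1)}\ge t(h_1)$. So (11) gives

$$d_{TV}(\sqrt{1-\tau}\,W_1+V_2,\ \sqrt{1-\tau}\,Z'+V_2)\to_P0.$$

*Step 3: the identity columns.* Apply case (b) of Result 3 to $\sqrt\tau\,W_2$, with $t=1-\tau+t_2$. Here

$$\delta^2\le C(p\tau^3/L+p\tau^4/L^2+pL^{1-q/2})\to0.$$

Together with Step 2, this gives $d_{TV}(U^*+\sqrt{t_2}Z,\sqrt{1+t_2}\,Z)\to_P0$. Since $\sqrt p\,t_2\le L^{-2/5+o(1)}$, Results 1 and 5(b) give $\rho^*(U^*,Z)\to_P0$. Apply (7).

**Part 2.** Take a symmetric law of variance one with $P(|\zeta|>x)=x^{-q}(\log x)^{-2}$ for large $x$. Its $q$th moment is finite.

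Suppose that $\Delta\to_P0$ or $\Delta^\dagger\to_P0$. By (7), Result 5(b) and part 3 of Theorem 1, $\rho^*(\Pi^*,Z)\to_P0$. In particular, eventually $p\le b\le p^2$.

Discard the zero vectors $\tilde c_j$, and define the norm $\|y\|_\circ=\max_j|\tilde c_j'y|/|\tilde c_j|$. Since $P(\|Z\|_\circ>2\sqrt{\log b})\le2/b$, we have

$$P^*\Big(\Big\|\sum\tilde c_j\zeta_j^*\Big\|_\circ>2\sqrt{\log b}\Big)\to_P0.$$

Symmetrize with independent copies $\zeta_j^{**}$. Since $\|\tilde c_j\|_\circ=\sqrt{\ell_j}$, (I4) and independence give

$$\sum_jP^*\big(\sqrt{\ell_j}\,|\zeta_j^*-\zeta_j^{**}|>4\sqrt{\log b}\big)\to_P0.$$

As $P^*(|\zeta_j^{**}|\le2)\ge3/4$, it follows that

$$
\sum_jP^*(|\zeta_1^*|>x_j)\to_P0,\qquad x_j=6\sqrt{(\log b)/\ell_j}.\tag{12}
$$

Let $\mathcal J=\{j:\ell_j\ge p/(2b)\}$, so that $\sum_{\mathcal J}\ell_j\ge p/2$. For $j\in\mathcal J$ we have $6\sqrt{\log b}\le x_j\le x_*$, where $x_*=6\sqrt{2b(\log b)/p}$. The bound on $b$ says that $p(p/b)^{q/2-1}\ge\log^qp$. Hence

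$$x_*^q\log^2x_*\le Cb\log^{2-q/2}p\le Cp^2=o(n).$$

The number of $i$ with $|\zeta_i|>x$ is below half its mean with probability at most $4/\{nP(|\zeta|>x)\}$. The sum of these bounds over dyadic $x\in[1,4x_*]$ tends to zero. By (F3), with probability tending to one, $|\zeta_i|>2x$ implies $|\hat r_i|/\hat\sigma>x$ for all $i$ and all $x\ge1$. With probability tending to one, the sum in (12) is therefore at least

$$
c\sum_{\mathcal J}\frac{x_j^{-q}}{\log^2p}\ge\frac{c\,p(p/b)^{q/2-1}}{\log^{q/2+2}p}\ge c\log^{q/2-2}p\ge c.
$$

This contradicts (12). ∎

### A.5 Proof of Theorem 4

**Part 1.** We use a standard entropy calculation (compare Talagrand, 1996). Let $R:\mathbb R^p\to\mathbb R^p$ be $C^1$, with symmetric derivative of norm at most $1/2$. By a change of variables, the relative entropy of $Z+R(Z)$ with respect to $Z$ is

$$E\{Z'R(Z)+|R(Z)|^2/2-\log\det(I+\nabla R(Z))\}.$$

We have $EZ'R(Z)=E\operatorname{tr}\nabla R(Z)$, and $x-\log(1+x)\le x^2$ for $|x|\le1/2$. Pinsker's inequality gives

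$$
d_{TV}(Z+R(Z),Z)^2\le E|R(Z)|^2+E\|\nabla R(Z)\|_F^2.\tag{13}
$$

Define $a_i$ and $W$ as in Section A.2, with $\zeta_i=(Y_i-\psi'(\eta_i))/\sqrt{v_i}$. By Assumption 3, these variables have uniformly bounded eighth moments, and the $v_i$ are bounded above and away from zero. Put

$$g_i(u)=v_i^{-1/2}\{\psi'(\eta_i+v_i^{-1/2}u)-\psi'(\eta_i)\}-u.$$

Then $g_i(0)=g_i'(0)=0$. There are constants $u_0,L_0>0$ such that $|g_i''|\le L_0$ on $[-u_0,u_0]$ and $L_0u_0\le1/2$. Outside this interval, redefine $g_i$ by its tangent lines at the endpoints. Then $|g_i'(u)|\le\min(L_0|u|,1/2)$ everywhere.

Let $R(\theta)=\sum a_ig_i(a_i'\theta)$ and $\Phi(\theta)=\theta+R(\theta)$. Since $\|\nabla R\|\le1/2$, the map $\Phi$ is a bijection with a 2-Lipschitz inverse. Put $\tilde\theta=\Phi^{-1}(W)$, so that $|\tilde\theta|\le2|W|$.

*Step 1: identifying the MLE.* Let $\Lambda=\{\sum(a_i'W)^4\}^{1/2}$, so that $E\Lambda^2\le Cph$. By (1), $|\tilde\theta-W|\le2|R(W)|\le L_0\Lambda$. The numbers $u_i=a_i'\tilde\theta$ therefore satisfy

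$$\Big(\sum u_i^4\Big)^{1/4}\le\Lambda^{1/2}+L_0\Lambda.$$

Hence $\sum u_i^4=O_P(ph)$, and the event $\mathcal E=\{\max|u_i|<u_0\}$ has probability at least $1-Cph$. On $\mathcal E$, the equation $\Phi(\tilde\theta)=W$ is the likelihood equation at $\beta+F^{-1/2}\tilde\theta$. By strict concavity, $F^{1/2}(\hat\beta-\beta)=\tilde\theta$ on $\mathcal E$.

*Step 2: (F2) and (F3).* On $\mathcal E$,

$$
\hat v_i=v_i\{1+g_i'(u_i)\},\qquad F^{-1/2}\hat FF^{-1/2}=I+\nabla R(\tilde\theta),\qquad e_i=\frac{\zeta_i-u_i-g_i(u_i)}{\{1+g_i'(u_i)\}^{1/2}}.
$$

The first two identities give $\hat h_i\le3h_i$. By (1), $\|\nabla R(\tilde\theta)\|_F^2\le L_0^2h|\tilde\theta|^2=O_P(ph)$. This proves (F2). The third identity gives (6), and hence (F3).

*Step 3: (F1).* For fixed $\theta$ and $0<s\le1$, apply (13) to $z\mapsto\{R(\theta+sz)-R(\theta)\}/s$. By (1), the right side of (13) is at most

$$L_0^2\,E\sum_i(|a_i'\theta|+|a_i'Z|)^2\{(a_i'Z)^2+h_i\}\le Ch(|\theta|^2+p).$$

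Thus

$$
d_{TV}(\Phi(\theta+sZ),\Phi(\theta)+sZ)\le C\sqrt{h(|\theta|^2+p)}.\tag{14}
$$

We may assume that $\Omega(h)$ is small, and we take $t=t(h)$. Bijections preserve total variation, so

$$
d_{TV}(\tilde\theta+\sqrt tZ,Z)\le d_{TV}(\Phi(\tilde\theta+\sqrt tZ),W+\sqrt tZ)+d_{TV}(W+\sqrt tZ,Z)+d_{TV}(Z,\Phi(Z)).
$$

Apply (14) conditionally on $\tilde\theta$ to the first term, and with $(\theta,s)=(0,1)$ to the third. Both terms are at most $C\sqrt{ph}$. By (3) and Result 5(b), the middle term is at most $C\sqrt{ph}+2t\sqrt p$. Result 1 gives $\rho(\tilde\theta,Z)\le C\Omega(h)$, and Step 1 then gives (F1).

Once (F1)–(F3) hold, the earlier proofs of the asserted parts apply unchanged. For the intercept statement, take $u$ proportional to $(\hat v_i^{1/2})_{i\le n}$. For part 4 of Theorem 2, note that the $\zeta_i$ are uniform signs in logistic regression with $\beta=0$.

**Part 2.** Take $p$ groups of $p$ Poisson observations, with group indicators as predictors and $\beta=0$. Then $h=1/p$. Write the $k$th group mean as $1+x_k$, so that $\hat\beta_k=\log(1+x_k)$. The central limit theorem and moment bounds give

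$$\sum x_k\Rightarrow N(0,1),\qquad\sum x_k^2\to_P1,\qquad\sum|x_k|^3=O_P(p^{-1/2}).$$

Hence $\sum\hat\beta_k\Rightarrow N(-1/2,1)$. Also $\max|x_k|\to_P0$, so $\hat\sigma\to_P1$ and $E^*\zeta_1^{*4}=O_P(1)$.

For any $J$, let $V^*$ be the sum of the coordinates of $\hat\beta^*-\hat\beta$ or of $\hat\beta^\dagger-\hat\beta$. It is a linear combination of the $\zeta_j^*$, so it has conditional mean zero and kurtosis $O_P(1)$.

Consistency would make the Kolmogorov distance between $V^*$ and $N(-1/2,1)$ tend to zero in probability. The Paley–Zygmund inequality would then force the conditional variance of $V^*$ to be $O_P(1)$. Since the means differ by $1/2$, this contradicts Result 5(a). ∎
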